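# Equivariance Has a Topological Price in Generative Models: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative models that map a Gaussian seed to data and commute with a compact symmetry group. A smooth positive density on a closed connected manifold can be generated exactly by a Lipschitz map. We show that this can fail for equivariant maps, and we determine by how much. The smallest total variation error of an equivariant $L$-Lipschitz generator is $\Theta(L^{-\kappa})$ whenever $\kappa$, an integer defined by the topology of the group action, is finite. The lower bound does not depend on the dimension of the seed, so additional noise channels cannot remove it. For rotations of molecules, $\kappa=2$. The same exponent gives the optimal stability of discontinuous equivariant samplers, and it bounds the accuracy of their distillation. The main technical step is a dimension-free Gaussian waist inequality for compact Lie groups.

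## 1 Introduction

Many data distributions are invariant under a group: molecules can be rotated, and identical particles can be relabelled. A standard way to respect this is to push a Gaussian seed through an equivariant map [1, 2]. Existing theory largely supports this design. Equivariant flows are universal for invariant densities [3, 4], and symmetry reduces sample complexity [5]. Yet several strong molecular generators have dropped rotation equivariance [6, 7].

Universality theorems leave the sensitivity of the generator uncontrolled. When its Lipschitz constant is bounded, a generator of disconnected data must produce samples that lie between the components [8, 9]. Connected data pose no such difficulty for an unconstrained generator. To our knowledge, it has been open how much equivariance costs in this case, and whether enough latent noise removes the cost.

Our first main result answers both questions. We attach an integer $\kappa$ to the action of the group on the data manifold. It is finite whenever a nontrivial group acts freely. Every equivariant $L$-Lipschitz generator places mass at least of order $L^{-\kappa}$ away from the manifold, however many noise channels it uses. Conversely, we construct equivariant generators that reproduce the target exactly outside an event of probability $O(L^{-\kappa})$.

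Our second main result drops the regularity assumption. For any equivariant sampler with values in the data manifold, a perturbation of the seed of relative size $\delta$ changes the sample substantially with probability $\Omega(\delta^\kappa)$. This exponent is also optimal. Some canonical samplers, such as the optimal transport map, are equivariant automatically. The result therefore limits unconstrained networks that are trained to imitate them.

We close with a word on the proofs. Gromov's waist inequality [10, 11] shows that the zero set of an odd map has large neighbourhoods, in every dimension. This handles a sign symmetry on a sphere, but it already gives the wrong exponent for rotations. We prove a waist inequality for an arbitrary compact Lie group and an arbitrary target space. The idea is to place a $\kappa$-parameter family of orbits in the seed space at random, so that each of its points is a standard Gaussian. Topology forces a bad seed somewhere in the family. A Sobolev inequality on the parameter space then turns this single seed into a bound on probability.

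### 1.1 Notations

Let $G$ be a closed subgroup of $O(m)$, with Lie algebra $\mathfrak g$. A *representation* is a finite-dimensional Euclidean space $V$ with a continuous orthogonal action $\rho$ of $G$. Its *frequency* is
$$\Lambda(V)=\sup\{\|d\rho(\omega)\|_{\rm op}:\ \omega\in\mathfrak g,\ \|\omega\|_{\rm op}\le 1\}.$$
The frequency is $0$ for finite groups. It is at most $q$ if $V$ consists of any number of tensor channels of order at most $q$.

We write $\gamma$ for the standard Gaussian measure on $V$, and $z,\xi$ for independent samples from it. The norm of a standard Gaussian in $\mathbb R^d$ is denoted by $\chi_d$. The open $\delta$-neighbourhood of a set $S$ is $S\oplus\delta$.

The data lie in a representation $W$. The data manifold $M\subset W$ is an invariant, compact, connected smooth submanifold of positive dimension and without boundary. The target $\mu$ is an invariant probability measure on $M$ with a smooth positive density. Put $R=\max_{x\in M}|x|$. Fix $\varepsilon_0\in(0,R]$ such that the nearest-point projection $\Pi:M\oplus3\varepsilon_0\to M$ is well defined and smooth. This projection is equivariant.

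A *generator* is a map $f:V\to W$. It is *equivariant* if $f(gz)=gf(z)$ for all $g$ and $z$, and its output law is $f_\#\gamma$. Total variation and Wasserstein distances are denoted by $\mathrm{TV}$ and $\mathcal W_p$.

## 2 Precision of equivariant generators

This section defines the exponent $\kappa$ and computes it in common cases. We then bound the precision of an equivariant generator and give a construction that matches the bound.

### 2.1 Precision and the obstruction dimension

**Definition 1 (Precision).** The precision of $f$ at tolerance $\varepsilon$ is
$$\mathrm{Prec}_\varepsilon(f)=\mathbb P\big[\mathrm{dist}(f(z),M)\le\varepsilon\big].$$

The following baseline is a routine consequence of Moser's method [12]. We prove it in Appendix D.

**Proposition 1.** *There is a Lipschitz generator with $f_\#\gamma=\mu$. If $G$ fixes a point of $M$, this generator can be chosen equivariant.*

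Any error that persists for large $L$ is therefore due to equivariance. To measure it, call a principal $G$-bundle $P$ over a finite simplicial complex of dimension at most $k$ a *$k$-dimensional test space*. One can think of $P$ as a $k$-parameter family of free orbits.

**Definition 2 (Obstruction Dimension).** For a nonempty $G$-space $Y$, let $\kappa_G(Y)$ be the least $k$ such that some $k$-dimensional test space has no continuous equivariant map to $Y$. If there is no such $k$, let $\kappa_G(Y)=\infty$. We write $\kappa=\kappa_G(M)$.

For $G=\{\pm1\}$, the number $\kappa_G(Y)-1$ is the classical coindex of $Y$ [13].

**Proposition 2.** *We always have $\kappa\ge2$. If some element of $G$ of prime order has no fixed point in $M$, then $\kappa\le\dim M+1$. The following values also hold.*

| Group | Data manifold $M$ | $\kappa$ |
|---|---|---|
| $\{\pm1\}$ | the sphere $S^{d-1}$, $d\ge2$ | $d$ |
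| $SO(d)$, $d\ge2$ | any $M$ with a continuous equivariant frame $M\to SO(d)$ | $2$ |
| $O(d)$ | whitened clouds $\{x\in\mathbb R^{d\times n}:xx^\top=I\}$, $n>d$ | $n-d+1$ |
| $S_n$, $n\ge 2$ | any $M$ consisting of clouds of $n$ distinct points in $\mathbb R^d$ | at most $d$ |

The second row covers molecules in $\mathbb R^3$ in which three designated atoms are never collinear. The calculations are in Appendix B.

### 2.2 Matching bounds for the precision

Consider the seeds whose outputs are far from $M$. On all other seeds, $\Pi\circ f$ is a continuous equivariant map to $M$. The waist inequality of Section 2.3 then says that the exceptional seeds have a large neighbourhood. The Lipschitz condition keeps the outputs on this neighbourhood away from $M$.

**Theorem 1 (Precision Upper Bound).** *Suppose $\kappa<\infty$. There is $c=c(G,M)>0$ with the following property. For every representation $V$, every $0<\varepsilon\le\varepsilon_0$, every $L\ge\varepsilon$ and every equivariant $L$-Lipschitz map $f:V\to W$,*
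$$\mathrm{Prec}_\varepsilon(f)\le 1-c\left(\frac{\varepsilon}{(1+\Lambda(V))\,L}\right)^{\kappa}.$$

The proof is in Appendix C.

**Remark 1.** The bound does not involve $\dim V$. It therefore covers stochastic samplers with any number of steps, where the seed is the concatenation of all injected noise.

The theorem can also be applied to a subgroup of $G$. Each upper bound on $\kappa$ in the table comes from a subgroup of order two. With those exponents, the bound holds without the factor $1+\Lambda(V)$.

High precision alone could be achieved by covering only a part of $M$. The next theorem attains the exponent while also reproducing the whole target.

**Theorem 2 (Matching Generator).** *Let $k$ be an integer with $1\le k\le\kappa$. There are a representation $V$ with $\Lambda(V)\le\max\{1,\Lambda(W)\}$ and a constant $C$ with the following property. For every $L\ge C$, there is an equivariant $L$-Lipschitz map $f:V\to W$ with $|f|\le R$ such that $f(z)$ has law exactly $\mu$ conditionally on an event of probability at least $1-CL^{-k}$.*

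The construction has three stages. We first build an equivariant map to $M$ whose singularities have codimension $k$. We then smooth it at scale $1/L$. Finally, we correct its output law with a short random walk followed by a deterministic flow. Appendix D gives the details.

**Corollary 1 (The Price of Equivariance).** *Suppose $\kappa<\infty$, and fix $\Lambda\ge\max\{1,\Lambda(W)\}$ and $1\le p<\infty$. Take infima over all representations of frequency at most $\Lambda$ and all equivariant $L$-Lipschitz generators on them. As $L\to\infty$,*
$$\inf_f\mathrm{TV}(f_\#\gamma,\mu)=\Theta(L^{-\kappa}),\qquad \inf_f\mathcal W_p(f_\#\gamma,\mu)=\Theta(L^{-\kappa/p}).$$
*Without equivariance, both infima are zero for large $L$.*

### 2.3 An equivariant waist inequality

The geometric statement behind Theorem 1 does not refer to generators, and it may be useful elsewhere.

**Theorem 3 (Equivariant Waist Inequality).** *Let $Y$ be a $G$-space with $k=\kappa_G(Y)<\infty$. There is $c=c(G,Y)>0$ with the following property. Let $V$ be any representation. Let $S\subset V$ be a closed invariant set whose complement has a continuous equivariant map to $Y$. Then*
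$$\gamma(S\oplus\delta)\ge c\left(\frac{\delta}{1+\Lambda(V)}\right)^{k}\qquad\text{for all }0<\delta\le1.$$

For $G=\{\pm1\}$ and $Y=S^{k-1}$, this recovers the order of the waist inequality for odd maps into $\mathbb R^k$.

Odd maps do not give the general case. Let a half-turn $\tau$ act on $SO(3)$, and suppose that $SO(3)\to S^1$ is odd with respect to $\tau$. Since $\pi_1(SO(3))$ is finite, this map has a continuous real-valued angle $\theta$. The difference $\theta(\tau x)-\theta(x)$ is then a constant odd multiple of $\pi$. It also changes sign under $x\mapsto\tau x$, which is impossible. Odd maps thus give exponent $3$ at best, whereas the true exponent is $2$.

## 3 Seed sensitivity

A sampler can keep all its outputs on $M$ by being discontinuous. We now measure how often its discontinuities are felt.

**Definition 3 (Seed Sensitivity).** An *equivariant sampler* is a measurable map $T:V\to M$ such that, for each $g$, we have $T(gz)=gT(z)$ almost everywhere. For $0<\delta\le1$, put $z_\delta=z\cos\delta+\xi\sin\delta$ and
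$$\mathrm{Sens}_{\varepsilon,\delta}(T)=\mathbb P\big[|T(z_\delta)-T(z)|>\varepsilon\big].$$

**Theorem 4 (Optimal Seed Sensitivity).** *Suppose $\kappa<\infty$, and fix $0<\varepsilon\le\varepsilon_0/2$.*

1. *Every equivariant sampler satisfies $\mathrm{Sens}_{\varepsilon,\delta}(T)\ge c\,\delta^\kappa$ for all $0<\delta\le1$. Here $c>0$ depends only on $G$, $M$, $\varepsilon$ and an upper bound for $\Lambda(V)$.*
2. *Some equivariant sampler has law exactly $\mu$ and satisfies $\mathrm{Sens}_{\varepsilon,\delta}(T)=O(\delta^\kappa)$.*
3. *No equivariant sampler belongs to the Gaussian Sobolev space $W^{1,\kappa}(\gamma)$.*

For rotations of molecules, the last statement rules out a square-integrable weak Jacobian.

The quadratic optimal transport map from the Gaussian on $W$ to $\mu$ is an equivariant sampler, because it is unique. The next result therefore applies to it, whatever architecture is used to learn it.

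**Corollary 2 (Distillation).** *Suppose $\kappa<\infty$ and let $T:V\to M$ be an equivariant sampler. For $L\ge\varepsilon_0$, every $L$-Lipschitz map $s:V\to W$, equivariant or not, satisfies*
$$\mathbb E|s(z)-T(z)|^2\ge cL^{-\kappa}.$$
*Here $c>0$ depends only on $G$, $M$ and an upper bound for $\Lambda(V)$.*

The proofs for this section are in Appendix E.

### 3.1 Molecules and particles

In the two most common applications, the bounds need no assumption on the target.

**Corollary 3 (Collinear Atoms).** *There is an absolute constant $c>0$ with the following property. Let $V$ be any representation of $SO(3)$, let $f:V\to(\mathbb R^3)^n$ be equivariant and $L$-Lipschitz, and fix three atoms. For $0<\varepsilon\le L$, with probability at least $c(\varepsilon/L)^2$, the sample is within distance $\varepsilon$ of a configuration in which these atoms are collinear.*

For permutations, the classical waist inequality gives the exact optimum.

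**Theorem 5 (Independent Particles Collide Least).** *Let $V$ be any representation of $S_n$, and let $f=(f_1,\dots,f_n):V\to(\mathbb R^d)^n$ be equivariant and $L$-Lipschitz. For every nonincreasing $\varphi:[0,\infty)\to[0,\infty]$,*
$$\mathbb E\sum_{i<j}\varphi\big(|f_i(z)-f_j(z)|\big)\ \ge\ \binom n2\,\mathbb E\,\varphi(\sqrt2L\chi_d).$$
*Equality holds for $f(z)=Lz$ on $V=(\mathbb R^d)^n$.*

At a given Lipschitz constant, no learned interaction between particles lowers the expected number of clashes. For fixed $d$, keeping the expected number of pairs within distance $r$ bounded requires $L=\Omega(rn^{2/d})$. Taking $\varphi(s)=s^{-12}$ shows that every Lipschitz permutation-equivariant generator of particles in $\mathbb R^3$ has infinite expected Lennard-Jones energy.

## 4 Relation to mode separation and symmetry breaking

The closest quantitative work concerns separated modes. Tanielian et al. [8], Salmona et al. [9] and Issenhuth et al. [14] use Gaussian isoperimetry to limit Lipschitz generators of multimodal targets. Tam et al. [15] derive related gradient barriers. These arguments rely on walls of codimension one in the seed space. They apply to unconstrained generators, so by Proposition 1 they give nothing in our setting once $L$ is large. Our obstructions have codimension $\kappa\ge2$. Cornish et al. [16] obtain topological obstructions for normalizing flows from invertibility, which we do not assume.

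A second line of work concerns symmetry breaking. An equivariant map preserves the symmetries of its input [17]. Kaba and Ravanbakhsh [18] observe that a Lipschitz one also preserves approximate symmetries. This gives a precision bound from seeds that are nearly symmetric, but such seeds become rare as channels are added. For $SO(3)$ acting on $n\ge2$ latent vectors, the symmetric seeds have codimension $2n-2$. The resulting bound has order $L^{-(2n-2)}$, while Corollary 3 gives $L^{-2}$ for every $n$.

Dym, Lawrence and Siegel [19] prove that continuous canonicalization is impossible for the usual groups acting on point clouds. Their impossibility results are qualitative. For frames, which are equivariant maps into $M=SO(d)$, Theorem 4 determines the smallest possible order of instability under Gaussian inputs.

Several of our techniques come from earlier work.

- Lui et al. [20] combine a waist inequality with a Lipschitz condition to bound the precision of dimensionality reduction. We use this step to pass from Theorem 3 to Theorem 1.
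- Bounding the zero set of an odd map by intersecting it with random spheres is a known use of the Borsuk–Ulam theorem; see [11, Section 4].
- The independence of a rotating Gaussian and its velocity is the device of Maurey and Pisier [21]. In our setting they are dependent, but only along the group orbit, where an invariant function is constant.
- Restricting maps to skeleta and placing singularities on dual skeleta are standard in the theory of manifold-valued Sobolev maps [22].

## 5 Conclusions

We determined the optimal error of an equivariant Lipschitz generator and the optimal seed sensitivity of an equivariant sampler, up to constants, whenever the obstruction dimension is finite. Both are governed by this one integer, and additional Gaussian channels cannot improve the exponent.

The results are specific to Gaussian seeds. If the seed also contains a Haar-distributed element $g\in G$, then $g f(z)$ is exact and equivariant, with $f$ from Proposition 1. Our bounds show that this element cannot in general be produced stably and equivariantly from Gaussian noise.

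Three questions remain. We do not know whether the dependence on $\Lambda(V)$ is ever necessary. When $\kappa=\infty$ but $M$ has no fixed point, we only show that the error decays faster than every power of $L$. Finally, Theorem 5 settles the expected number of clashes, but not the probability that at least one occurs.

## A Classical tools

Let $\mathrm{St}_N=\{U\in\mathbb R^{m\times N}:UU^\top=I\}$ be the Stiefel manifold. The group $G$ acts freely on it by left multiplication. The quotient map $\pi:\mathrm{St}_N\to X_N=\mathrm{St}_N/G$ is a smooth principal bundle over a closed manifold. We use the following facts.

**Bundles [23].** The manifold $\mathrm{St}_N$ is $(N-m-1)$-connected. Every principal $G$-bundle over a finite complex is a pullback of $\pi$ for large $N$. Homotopic maps from a compact metric space give isomorphic pullbacks.

**Triangulations [24].** Every closed smooth manifold has a smooth triangulation, which is a bi-Lipschitz homeomorphism from a finite simplicial complex.

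**Dold's theorem [13].** For a nontrivial finite group, there is no continuous equivariant map from an $n$-connected space to a free simplicial complex of dimension at most $n$.

**Waist inequality for odd maps [11, Theorem 4.2].** If $F:\mathbb R^N\to\mathbb R^d$ is continuous and odd, then
$$\mathbb P\big[\mathrm{dist}(z,F^{-1}(0))\le t\big]\ge\mathbb P[\chi_d\le t]\qquad\text{for all }t>0. \tag{1}$$
For $N\le d$, this follows directly from $F(0)=0$.

**Morrey's inequality.** Let $\sigma$ be a $j$-dimensional simplex, let $p>j$ with $p\ge 1$, and let $u$ be Lipschitz on $\sigma$. For $0<t\le1$,
$$\max_\sigma|u|^p\le C_{\sigma,p}\,t^{-j}\int_\sigma\big(|u|^p+t^p|\nabla u|^p\big). \tag{2}$$
For $t=1$, this is the embedding $W^{1,p}(\sigma)\subset L^\infty(\sigma)$. For general $t$, apply that case to $b\mapsto u(b_0+t(b-b_0))$, where $b_0$ maximizes $|u|$. If $j=0$, the integral means evaluation at the point.

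## B Proof of Proposition 2

**Lemma 1.** *(a) If $Y$ is $(k-2)$-connected, then $\kappa_G(Y)\ge k$. (b) If $H$ is a closed subgroup of $G$ and there is a continuous $H$-equivariant map $Y\to Y'$, then $\kappa_G(Y)\le\kappa_H(Y')$.*

*Proof.* (a) A test space is trivial over each simplex. Extending an equivariant map over a $j$-simplex therefore amounts to extending a map $S^{j-1}\to Y$ to the disc. This is possible for $j\le k-1$.

(b) Let $P$ be a test space for $H$ with no equivariant map to $Y'$. Then $G\times_HP$ is a test space for $G$ over the same complex. An equivariant map from it to $Y$ would restrict to an $H$-equivariant map $P\to Y\to Y'$. ∎

*Proof of Proposition 2.* Since $M$ is connected, Lemma 1(a) gives $\kappa\ge2$.

Suppose a subgroup $H$ of prime order acts freely on $M$, and let $n=\dim M$. A triangulation of $M/H$ makes $M$ a free $H$-complex. The join of $n+2$ copies of $H$ is an $n$-connected test space of dimension $n+1$. Dold's theorem and Lemma 1(b) give $\kappa\le n+1$.

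*Spheres.* The bound just proved gives $\kappa\le d$. Lemma 1(a) gives $\kappa\ge d$.

For the next two rows, let $\ell$ be the tautological line bundle over $\mathbb{RP}^k$. Its total Stiefel–Whitney class is $1+a$, where $a^k\ne0$ [23].

*Frames.* Let $\tau=\mathrm{diag}(-1,-1,1,\dots,1)$. Suppose a continuous map $F:S^2\to SO(d)$ satisfies $F(-t)=\tau F(t)$. Two rows of $F$ are odd and the others are even. The rows therefore identify $\ell\oplus\ell\oplus\mathbb R^{d-2}$ with the trivial bundle over $\mathbb{RP}^2$. This contradicts $(1+a)^2=1+a^2\ne1$. Hence
$$\kappa_{\langle\tau\rangle}(SO(d))\le2, \tag{3}$$
and Lemma 1(b) gives $\kappa\le2$.

*Whitened clouds.* Here $M$ is $(n-d-1)$-connected, so $\kappa\ge k$ with $k=n-d+1$. Let $\tau=\mathrm{diag}(-1,1,\dots,1)$. The rows of a $\tau$-equivariant map $S^k\to M$ would embed $\ell\oplus\mathbb R^{d-1}$ in the trivial bundle of rank $n$ over $\mathbb{RP}^k$. The orthogonal complement would have rank $k-1$ and total class $(1+a)^{-1}$. This class is nonzero in degree $k$, which is impossible. So $\kappa\le k$.

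*Distinct points.* The map $x\mapsto(x_1-x_2)/|x_1-x_2|\in S^{d-1}$ is odd under the transposition of the first two points. The Borsuk–Ulam theorem and Lemma 1(b) give $\kappa\le d$. ∎

## C Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Constants $C$ in this proof depend only on $G$ and $Y$.

**Step 1: choices that do not depend on $V$.** Take a $k$-dimensional test space $P\to B$ with no equivariant map to $Y$. It is the pullback of $\pi$ by some map $\psi:B\to X_N$.

We may assume that $\psi$ is smooth on each simplex. To arrange this, embed $B$ and $X_N$ in Euclidean spaces, approximate $\psi$ uniformly by a polynomial map, and project onto $X_N$. This preserves the homotopy class.

Thus $P=\{(b,U):\psi(b)=\pi(U)\}$. Over each simplex $\sigma$ of $B$, fix a smooth lift $U_\sigma:\sigma\to\mathrm{St}_N$ of $\psi$.

Cover $X_N$ by open sets $O_1,\dots,O_J$ over which $\pi$ is trivial. The trivializations give smooth equivariant maps $g_j:\pi^{-1}(O_j)\to G$. Choose smooth functions $a_j$ with compact support in $O_j$ and $\sum_ja_j^2=1$.

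**Step 2: a random equivariant map.** Let $\xi_1,\dots,\xi_J$ be independent standard Gaussians in $V$. Define
$$\Xi(U)=\sum_j a_j(\pi U)\,\rho(g_j(U))\,\xi_j .$$
For every outcome, $\Xi:\mathrm{St}_N\to V$ is smooth and equivariant. For every fixed $U$, the vector $\Xi(U)$ has law $\gamma$.

The map $(b,U)\mapsto\Xi(U)$ on $P$ must meet $S$. Otherwise we could compose it with the given map $V\setminus S\to Y$. Put $Z_\sigma=\Xi\circ U_\sigma$. Since $S$ is invariant, for every outcome there are a simplex $\sigma$ and a point $b\in\sigma$ with $Z_\sigma(b)\in S$.

Set
$$h=\Big(1-\frac{\mathrm{dist}(\cdot,S)}{\delta}\Big)_+,\qquad u_\sigma=h\circ Z_\sigma,\qquad t=\frac{\delta}{1+\Lambda(V)},\qquad p=k+1.$$
Some $u_\sigma$ attains the value $1$. By (2), for every outcome,
$$1\le C\,t^{-k}\sum_\sigma\int_\sigma\big(|u_\sigma|^p+t^p|\nabla u_\sigma|^p\big). \tag{4}$$
Let $\beta=\gamma(S\oplus\delta)$. Since $0\le h\le1$ and $h$ vanishes outside $S\oplus\delta$, we have $\mathbb E|u_\sigma(b)|^p\le\beta$.

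**Step 3: the derivative.** Fix $\sigma$ and a point $b$ in its interior. Write $Z=Z_\sigma(b)$, and let a prime denote differentiation along one coordinate of $\sigma$. Sums below run over the indices with $\psi(b)\in O_j$.

Put $\eta_j=\rho(g_j)\xi_j$ and $\omega_j=g_j'g_j^{-1}\in\mathfrak g$, evaluated at $b$. The vectors $\eta_j$ are independent standard Gaussians, and
$$Z=\sum_ja_j\eta_j,\qquad Z'=\sum_j\big(a_j'I+a_j\,d\rho(\omega_j)\big)\eta_j .$$
The quantities $|a_j'|$ and $\|a_j\omega_j\|_{\rm op}$ are bounded by $C$. Hence $\mathrm{Cov}(Z')\preceq C(1+\Lambda(V))^2I$.

Since $\sum_ja_ja_j'=0$, the cross-covariance is
$$\mathbb E[Z'Z^\top]=d\rho(\omega),\qquad\text{where }\ \omega=\sum_ja_j^2\omega_j\in\mathfrak g .$$
It follows that $Z'=d\rho(\omega)Z+Q$, where $Q$ is a centered Gaussian vector independent of $Z$ and $\mathrm{Cov}(Q)\preceq\mathrm{Cov}(Z')$.

The function $h$ is Lipschitz and $Z$ has a density, so $h$ is almost surely differentiable at $Z$. Because $h$ is invariant, $\langle\nabla h(Z),d\rho(\omega)Z\rangle=0$. The chain rule gives
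$$u_\sigma'(b)=\langle\nabla h(Z),Q\rangle .$$
Conditionally on $Z$, this is a centered Gaussian with variance at most $C(1+\Lambda(V))^2|\nabla h(Z)|^2$.

We have $|\nabla h|\le1/\delta$. Outside $S\oplus\delta$, the function $h$ is at its minimum, so its gradient vanishes wherever it exists. Summing over the at most $k$ coordinates of $\sigma$, we obtain
$$\mathbb E|\nabla u_\sigma(b)|^p\le C\,t^{-p}\beta .$$

**Step 4: conclusion.** Take expectations in (4) and use Fubini's theorem. This gives $1\le Ct^{-k}\beta$, as required. ∎

*Proof of Theorem 1.* Let $S=\{z:\mathrm{dist}(f(z),M)\ge2\varepsilon\}$. This set is closed and invariant, and $\Pi\circ f$ maps its complement continuously and equivariantly to $M$. On $S\oplus(\varepsilon/L)$, we have $\mathrm{dist}(f(z),M)>\varepsilon$. Apply Theorem 3 with $Y=M$ and $\delta=\varepsilon/L$. ∎

## D Proof of Theorem 2

We prove one lemma for each stage of the construction.

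**Lemma 2 (A Sampler with Few Singularities).** *Let $k$ be an integer with $1\le k\le\kappa$, and let $N=m+k$. There is an equivariant sampler $T:\mathbb R^{m\times N}\to M$ such that, for every $\varepsilon>0$,*
$$\mathrm{Sens}_{\varepsilon,\delta}(T)\le C_\varepsilon\delta^k\qquad\text{for all }0<\delta\le1 .$$

*Proof.* **A retraction onto a skeleton.** Identify $X_N$ with a smooth triangulation $K$. Note that $\dim X_N\ge m(N-m)\ge k$. In the barycentric subdivision, a point $x$ has barycentric coordinates $(x_\sigma)$ indexed by the simplices of $K$. Define
$$\lambda(x)=\sum_{\dim\sigma\le k-1}x_\sigma,\qquad r(x)=\frac{\big(x_\sigma\,\mathbf 1[\dim\sigma\le k-1]\big)_\sigma}{\lambda(x)}\quad\text{when }\lambda(x)>0 .$$
The point $r(x)$ lies in the $(k-1)$-skeleton $K^{(k-1)}$, and
$$\|r(x)-r(x')\|_1\le\frac{2\|x-x'\|_1}{\lambda(x)}. \tag{5}$$

In each top-dimensional simplex of the subdivision, $\lambda$ is the sum of exactly $k$ barycentric coordinates. For $U$ uniform on $\mathrm{St}_N$, the law of $\pi U$ has a bounded density. Hence
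$$\mathbb P[\lambda(\pi U)\le t]\le Ct^k\qquad\text{for all }t>0. \tag{6}$$

**An equivariant map.** Let $\widehat B$ be the closure of $\{(x,r(x)):\lambda(x)>0\}$ in $X_N\times K^{(k-1)}$. The two coordinates of any point of $\widehat B$ lie in a common simplex. The two projections $\widehat B\to X_N$ are therefore homotopic along straight segments, and they pull $\pi$ back to isomorphic bundles.

Since $k-1<\kappa$, the bundle $\pi^{-1}(K^{(k-1)})$ has a continuous equivariant map to $M$. Through the isomorphism, we obtain a continuous equivariant map
$$\widehat T:\{(U,y):(\pi U,y)\in\widehat B\}\to M .$$
Its domain is compact, so it is uniformly continuous.

Put $T_0(U)=\widehat T(U,r(\pi U))$ whenever $\lambda(\pi U)>0$. By (5) and $\lambda\le1$, for each $\varepsilon>0$ there is $\eta>0$ such that, on the domain of $T_0$,
$$|U-U'|\le\eta\,\lambda(\pi U)\quad\Longrightarrow\quad|T_0(U)-T_0(U')|\le\varepsilon. \tag{7}$$

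**Gaussian seeds.** Write a matrix $z$ of full rank as $z=AU$, where $A=(zz^\top)^{1/2}$ and $U=U(z)\in\mathrm{St}_N$. The map $z\mapsto U(z)$ is equivariant. Define $T(z)=T_0(U(z))$ almost everywhere.

Let $s$ be the least eigenvalue of $A$, and let $U'=U(z')$ for another matrix $z'$ of full rank. Then
$$\langle z,U-U'\rangle=\tfrac12\mathrm{tr}\big(A(U-U')(U-U')^\top\big)\ge\tfrac s2|U-U'|^2 .$$
The same identity for $z'$ gives $\langle z',U-U'\rangle\le0$. Subtracting and applying the Cauchy–Schwarz inequality yields $|U-U'|\le2|z-z'|/s$.

Since $U(z_\delta)=U(z+\xi\tan\delta)$ and $\tan\delta\le2\delta$, we get $|U(z_\delta)-U(z)|\le4\delta|\xi|/s$.

The law of $z$ is invariant under right multiplication by $O(N)$. So $U(z)$ is uniform and independent of $(s,\xi)$. By (6) and (7),
$$\mathrm{Sens}_{\varepsilon,\delta}(T)\le\mathbb P\Big[\lambda(\pi U)\le\frac{4\delta|\xi|}{\eta s}\Big]\le C\Big(\frac{4\delta}{\eta}\Big)^k\,\mathbb E|\xi|^k\ \mathbb E s^{-k}.$$
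Finally, $s^{-2}\le\mathrm{tr}\,(zz^\top)^{-1}$. Each diagonal entry of $(zz^\top)^{-1}$ is the inverse squared distance from one row of $z$ to the span of the others, so it has the law of $\chi_{k+1}^{-2}$. Therefore $\mathbb Es^{-k}<\infty$. ∎

**Lemma 3 (Smoothing).** *Let $T$ be an equivariant sampler, and put $T_\delta(z)=\mathbb E_\xi T(z_\delta)$. Then $T_\delta$ is equivariant and $(R/\delta)$-Lipschitz. For every $\varepsilon>0$,*
$$1-\mathrm{Prec}_{2\varepsilon}(T_\delta)\le\frac{2R}{\varepsilon}\,\mathrm{Sens}_{\varepsilon,\delta}(T).$$

*Proof.* For each fixed $z$, the vector $z_\delta$ has a density, and the law of $\xi$ is invariant. So $T_\delta$ is equivariant at every point.

Differentiating the Gaussian kernel in a unit direction $v$ gives
$$\partial_vT_\delta(z)=\cot\delta\ \mathbb E_\xi\big[T(z_\delta)\langle\xi,v\rangle\big].$$
This vector has norm at most $R\cot\delta\le R/\delta$.

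Let $q(z)=\mathbb P_\xi[|T(z_\delta)-T(z)|>\varepsilon]$. Then
$$\mathrm{dist}(T_\delta(z),M)\le|T_\delta(z)-T(z)|\le\varepsilon+2Rq(z).$$
Markov's inequality for $q$ completes the proof. ∎

**Lemma 4 (Correcting the Law).** *There are an integer $J$ and a constant $C$ with the following property. For every invariant probability measure $\nu$ on $M$, there is an equivariant $C$-Lipschitz map $\Phi_\nu:M\times W^J\to M$ that pushes $\nu\otimes\gamma$ to $\mu$.*

*Proof.* Fix $r>0$ smaller than the injectivity radius of $M$. Let $P_x$ be the orthogonal projection of $W$ onto the tangent space at $x$. Define one step of a random walk by
$$(x,\zeta)\longmapsto\exp_x\Big(P_x\frac{r\zeta}{\sqrt{1+|\zeta|^2}}\Big).$$
This map is equivariant and Lipschitz.

For a standard Gaussian $\zeta$, the vector $r\zeta/\sqrt{1+|\zeta|^2}$ has a smooth radial density on $W$ that is positive exactly on the open ball of radius $r$. Its projection onto the tangent space has a density with the same properties. The step therefore has a smooth transition density on $M\times M$, positive for pairs at intrinsic distance less than $r$.

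Since $M$ is compact and connected, the $J$-step density $q_J(x,y)$ is smooth and everywhere positive for some $J$. Started from $\nu$, the walk ends with the density
$$p_\nu(y)=\int q_J(x,y)\,d\nu(x).$$
This density is invariant. It is bounded away from zero and bounded in each $C^j$ norm, uniformly in $\nu$.

We now use Moser's method. Let $p_\mu$ be the density of $\mu$, and let $u$ be the mean-zero solution of $\Delta u=p_\nu-p_\mu$. By uniqueness, $u$ is invariant. Put
$$p_t=(1-t)p_\nu+tp_\mu,\qquad v_t=\frac{\nabla u}{p_t}.$$
Then $\partial_tp_t+\mathrm{div}(p_tv_t)=0$. So the time-one flow of $v_t$ is equivariant and pushes $p_\nu$ to $p_\mu$.

Elliptic estimates bound $v_t$ in $C^1$ uniformly in $\nu$ and $t$. The flow is thus uniformly Lipschitz. Let $\Phi_\nu$ be the $J$ steps followed by this flow. ∎

*Proof of Proposition 1.* Apply Lemma 4 to the trivial group, with $\nu$ the point mass at any $x\in M$, and take $f=\Phi_\nu(x,\cdot)$. If $G$ fixes $x$, the same argument applies to $G$ itself. ∎

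*Proof of Theorem 2.* Take $T$ from Lemma 2, and let $V=\mathbb R^{m\times N}\oplus W^J$. Then $\Lambda(V)\le\max\{1,\Lambda(W)\}$.

Consider the invariant event
$$E=\{z:\mathrm{dist}(T_\delta(z),M)\le\varepsilon_0\}.$$
By Lemmas 2 and 3, it has probability at least $1-C_1\delta^k$, which is positive for small $\delta$. Let $\nu$ be the law of $\Pi T_\delta(z)$ conditionally on $E$. This law is invariant.

Put $\theta(y)=\min\{1,(2-\mathrm{dist}(y,M)/\varepsilon_0)_+\}$ and
$$f(z,\zeta)=\theta(T_\delta(z))\ \Phi_\nu\big(\Pi T_\delta(z),\zeta\big),$$
with $f=0$ wherever the first factor vanishes. This map is equivariant and bounded by $R$. Conditionally on $E$, it has law $\mu$.

The map $(y,\zeta)\mapsto\theta(y)\Phi_\nu(\Pi y,\zeta)$ is Lipschitz uniformly in $\nu$, because $\Pi$ is smooth near the compact support of $\theta$. By Lemma 3, $f$ is $(C_2/\delta)$-Lipschitz. Take $\delta=C_2/L$. ∎

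*Proof of Corollary 1.* Let $\beta=1-\mathrm{Prec}_{\varepsilon_0}(f)$. Then $\mathrm{TV}(f_\#\gamma,\mu)\ge\beta$ and $\mathcal W_p^p(f_\#\gamma,\mu)\ge\varepsilon_0^p\beta$. Theorem 1 gives both lower bounds.

The generator of Theorem 2 with $k=\kappa$ satisfies $\mathrm{TV}\le CL^{-\kappa}$. Since $|f|\le R$, it also satisfies $\mathcal W_p^p\le(2R)^pCL^{-\kappa}$. The last assertion is Proposition 1. ∎

## E Proofs for Section 3

*Proof of Theorem 4.* (1) Apply Theorem 1 to $T_\delta$, with tolerance $2\varepsilon$ and $L=R/\delta\ge2\varepsilon$. Lemma 3 then gives
$$\mathrm{Sens}_{\varepsilon,\delta}(T)\ge\frac{\varepsilon}{2R}\;c\left(\frac{2\varepsilon\delta}{(1+\Lambda(V))R}\right)^\kappa .$$

(2) Take $T$ from Lemma 2 with $k=\kappa$, and let $\nu=T_\#\gamma$. The sampler $T^*(z,\zeta)=\Phi_\nu(T(z),\zeta)$ is equivariant and has law $\mu$. Perturbing its seed changes its value by at most
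$$C\big(|T(z_\delta)-T(z)|+|\zeta_\delta-\zeta|\big).$$
The first term exceeds a fixed threshold with probability $O(\delta^\kappa)$, by Lemma 2. The same holds for the second term, because $\mathbb E|\zeta_\delta-\zeta|^\kappa=O(\delta^\kappa)$.

(3) Suppose $T\in W^{1,\kappa}(\gamma)$. Let $z_\theta=z\cos\theta+\xi\sin\theta$ and $D_\theta=|DT(z_\theta)z_\theta'|$. For each $\theta$, the vectors $z_\theta$ and $z_\theta'$ are independent standard Gaussians. So all the $D_\theta$ have the same law, and $\mathbb ED_0^\kappa<\infty$.

Almost surely,
$$|T(z_\delta)-T(z)|\le\int_0^\delta D_\theta\,d\theta .$$
This holds for smooth maps. It passes to $T$ by density, since both sides converge in $L^1$.

If the left side exceeds $\varepsilon$, then
$$\int_0^\delta D_\theta\,\mathbf 1\big[D_\theta>\varepsilon/(2\delta)\big]\,d\theta\ge\frac\varepsilon2 .$$
Markov's and Jensen's inequalities now give
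$$\mathrm{Sens}_{\varepsilon,\delta}(T)\le\Big(\frac{2\delta}{\varepsilon}\Big)^\kappa\,\mathbb E\Big[D_0^\kappa\,\mathbf 1\big[D_0>\varepsilon/(2\delta)\big]\Big]=o(\delta^\kappa).$$
This contradicts part (1). ∎

*Proof of Corollary 2.* Let $\bar s(z)=\int_Gg^{-1}s(gz)\,dg$, where $dg$ is the Haar probability measure. This map is equivariant and $L$-Lipschitz. Jensen's inequality, the equivariance of $T$ and the invariance of $\gamma$ give
$$\mathbb E|s-T|^2\ge\mathbb E|\bar s-T|^2\ge\varepsilon_0^2\big(1-\mathrm{Prec}_{\varepsilon_0}(\bar s)\big).$$
Apply Theorem 1 to $\bar s$. ∎

*Proof of Corollary 3.* Let $S$ be the closed invariant set of seeds for which the three atoms are collinear. Outside $S$, apply Gram–Schmidt to two sides of their triangle and append the cross product. This gives a continuous equivariant map to $SO(3)$.

Restrict the symmetry to the group generated by the half-turn $\tau$. For this finite group, every representation has frequency $0$. By (3) and Lemma 1(a), $\kappa_{\langle\tau\rangle}(SO(3))=2$. Theorem 3 gives $\gamma(S\oplus(\varepsilon/L))\ge c(\varepsilon/L)^2$ with an absolute constant $c$. On this neighbourhood, $f(z)$ is within distance $\varepsilon$ of $f(S)$. ∎

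*Proof of Theorem 5.* Fix $i<j$. Split $V=V^+\oplus V^-$ into the eigenspaces of the transposition $(i\,j)$. The components $z^+$ and $z^-$ of the seed are independent standard Gaussians.

For fixed $z^+$, the map
$$F(z^-)=f_i(z^++z^-)-f_j(z^++z^-)$$
is odd by equivariance, and it is $\sqrt2L$-Lipschitz. By (1),
$$\mathbb P\big[|F(z^-)|\le\sqrt2Lt\big]\ge\mathbb P[\chi_d\le t]\qquad\text{for all }t>0 .$$

Averaging over $z^+$ shows that $|f_i-f_j|$ is stochastically dominated by $\sqrt2L\chi_d$. Since $\varphi$ is nonincreasing, summing over pairs proves the inequality. For $f(z)=Lz$, each distance $|f_i-f_j|$ has exactly the law of $\sqrt2L\chi_d$. ∎
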